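# The exact rate of convergence of the Adam differential equation on convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the learning rate tends to zero and the two averaging parameters tend to one, Adam becomes a system of differential equations. For a general convex loss, the known rate for this system is $O(1/t)$ to a neighbourhood of the minimum. We determine the exact worst-case rate. Let the loss be convex on $\mathbb R^d$, $d\ge4$, with $L$-Lipschitz gradient, and let the trajectory stay within distance $D$ of the minimizers. Then the worst-case error at a large time $t$ is of order
$$d\left(\frac{b}{a^2}\,\frac{LD^4}{t^3}+\frac{\sqrt\varepsilon\,D^2}{t}\right),$$
where $a$ and $b<4a$ are the averaging rates of the two moments and $\varepsilon$ is the regularizer. For $\varepsilon=0$, every coercive loss of this class is minimized at the rate $o(t^{-3})$, and fixed losses on $\mathbb R^4$ show that no better rate holds. Without momentum the convergence is exponential. The lower bound comes from a convex valley in which momentum keeps exciting vibrations that inflate the second moment.

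## 1. Introduction

Adam [7] is a standard method for the problem
$$\min_{\theta\in\mathbb R^d}f(\theta).$$
It divides a moving average of the gradients by the square root of a moving average of their squares. For the classical methods, the continuous time rates on convex losses are well understood: $1/t$ for the gradient flow and the heavy ball, and $1/t^2$ for Nesterov's equation [12]. This paper gives the corresponding rate for Adam.

The question comes from Belotto da Silva and Gazeau [4], who placed these methods in one system of differential equations. For Adam they obtained the rate $O(1/t)$ to a neighbourhood of the minimum [4, Corollary 4.1]. They left open whether their estimate is optimal, noted that convergence inside the neighbourhood might be very slow, and suggested that adaptivity worsens the rate on convex losses. Our findings are the following.

1. Without the regularizer $\varepsilon$, the rate is $1/t^3$. A term of order $1/t$ appears only through $\varepsilon$.
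2. The exponent $3$ is optimal for all averaging rates with $b<4a$, already in dimension four and with Adam's own initialization. For $b\le3a$, the dependence on every parameter is optimal up to absolute constants.
3. The rate is polynomial because momentum and adaptivity interact. With adaptivity alone it is exponential.

Section 2 presents the equation and two energy functionals. Section 3 states the main results. Section 4 treats flat losses, RMSProp and AdaFom, and Section 5 discusses the hyper-parameters. The longer proofs are in the appendices.

### 1.1. Related work

The Adam equation was introduced in [4] and, independently, by Barakat and Bianchi [3]. Both papers use an energy that decreases when $b\le4a$, modelled in [4] on that of Alvarez [1]. Huffman and Cohen [6] determine the sharp form of this condition for non-convex losses with bounded gradient. Rates under a Łojasiewicz inequality are proved in [3, 6] for $\varepsilon>0$. They depend on the Łojasiewicz exponent and do not give a rate for general convex losses.

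For the discrete algorithm, linear rates are known in special situations. Dereich, Jentzen and Riekert [5] treat non-degenerate minima locally. Bai et al. [2] treat degenerate minima in one variable locally. Vaswani, Sun and Babanezhad [13] treat gradient dominated losses whose Hessian is bounded by a multiple of the loss. We know of no earlier sharp rate for the Adam equation on convex losses.

Several of our tools have precedents. The quantity $\Gamma$ below is the aggregate linearization error of bundle methods [8], and momentum is interpreted through the same averaged model in [11]. The Cauchy–Schwarz step in Lemma 2.1(iv) is common in analyses of adaptive methods [13, 15]. Appendix B uses first order averaging [10]. A rapidly oscillating force is also used to raise the second moment in [6], for a non-convex loss with $b>4a$. In our setting the loss is convex and the energy decreases, so the oscillation must be sustained by the descent itself.

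## 2. Presentation of the model

### 2.1. Notation

Products, quotients and powers of vectors are taken coordinatewise. The norm $\|\cdot\|$ is Euclidean, while distances, diameters and balls refer to the sup norm. We write $u_+=\max(u,0)$ and $g(t)=\nabla f(\theta(t))$.

### 2.2. The continuous time model

Fix $a,b>0$ and $\varepsilon\ge0$. We study
$$\dot\theta=-\frac{m}{\sqrt{v+\varepsilon}},\qquad \dot m=h(t)(g-m),\qquad \dot v=p(t)(g^2-v),\tag{2.1}$$
where
$$h(t)=\frac a{1-e^{-at}},\qquad p(t)=\frac b{1-e^{-bt}},\qquad \theta(0)=\theta_0,\quad m(0)=g(0),\quad v(0)=g(0)^2 .$$
When $\varepsilon=0$, we require that no coordinate of $\nabla f(\theta_0)$ vanish. This is the Adam equation of [4, §4.2], bias correction included, in the limit where the learning rate appearing in its coefficients tends to zero.

**Assumption 1.** The loss $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f_\star$. We put $\Delta=f(\theta_0)-f_\star$.

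**Assumption 2.** We have $b<4a$. We put $\kappa=\min\{\frac14,\,1-\frac b{4a}\}$.

**Assumption 3.** We have $\operatorname{dist}(\theta(t),\operatorname{argmin}f)\le D$ for all $t\ge0$.

Assumption 2 is the condition $3+\beta_2>4\beta_1$ of [4]. By Lemma 2.1 below, Assumption 3 holds whenever the sublevel set $\{f\le f(\theta_0)\}$ has diameter at most $D$.

### 2.3. Basic properties

Let $\pi^a_t$ be the probability measure on $[0,t]$ with density proportional to $e^{au}$, and define $\pi^b_t$ likewise. Then
$$m(t)=\int g\,d\pi^a_t,\qquad v(t)=\int g^2\,d\pi^b_t .$$
Suppose only that $\nabla f$ is Lipschitz. Where $v+\varepsilon$ is bounded below, $\dot\theta(t)$ is a locally Lipschitz function of the past path for the uniform norm. Picard iteration therefore gives a unique local solution. It is global, because $\dot v\ge-pv$ keeps $v+\varepsilon$ positive, and the equations for $(\theta,m)$ then have linear growth.

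By Gronwall's lemma, the solution on a bounded interval depends continuously on $\theta_0$, on $\varepsilon$, and on $\nabla f$ in the topology of uniform convergence. Adam with learning rate $s$, $\beta_1=e^{-as}$ and $\beta_2=e^{-bs}$ (and $\varepsilon$ under the square root, as in [4]) is the Euler scheme for this integral formulation.

### 2.4. Two energy functionals

We call $M_i=\sqrt{v_i+\varepsilon}$ the *mass* of the $i$-th coordinate. Put
$$S=\sum_iM_i,\qquad K=\sum_i\frac{m_i^2}{M_i},$$
$$\Gamma(t)=\int\Big[f(\theta(t))-f(\theta(u))-\langle g(u),\theta(t)-\theta(u)\rangle\Big]\pi^a_t(du),$$
$$E=f(\theta)-f_\star+\frac K{2h},\qquad Y=\Gamma+\frac K{2h}.$$
The functional $E$ is the energy of [3, 4]. The functional $Y$ controls the part of the gradient that the momentum averages out.

**Lemma 2.1.** *Under Assumptions 1 and 2, the following hold for $t>0$.*

1. *(i)* $\dot E\le-\kappa K$. *In particular $f(\theta(t))\le f(\theta_0)$.*
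2. *(ii)* $\dot Y\le\chi K-a\Gamma$, *where $\chi(t)\le1$ always and $\chi(t)\le b/a$ for $t\ge1/b$.*
3. *(iii)* $\|g-m\|^2\le2L\Gamma$.
4. *(iv)* $f(\theta)-f_\star\le\Gamma+\operatorname{dist}(\theta,\operatorname{argmin}f)\sqrt{KS}$.

*Proof.* We have $\dot M_i/M_i\ge-p/2$ and $h'=-h(h-a)$. Hence
$$\frac d{dt}\frac K{2h}\le-\langle g,\dot\theta\rangle-K+\chi K,\qquad \chi=\frac{h-a}{2h}+\frac p{4h}.$$
Also $\dot\Gamma=\langle g-m,\dot\theta\rangle-h\Gamma=\langle g,\dot\theta\rangle+K-h\Gamma$, and $\Gamma\ge0$. So (i) and (ii) reduce to bounds on $\chi$.

If $b\le a$, then $p\le h$ and $\chi\le3/4$. If $b\ge a$, then $p-b=b/(e^{bt}-1)\le h-a$, so
$$\chi\le\frac34\,\frac{h-a}h+\frac b{4a}\,\frac ah\le1-\kappa .$$
For $t\ge1/b$ we have $p\le2b$ and $(h-a)/h=e^{-at}\le b/a$, so $\chi\le b/a$. Note also that $E(0^+)=\Delta$ and $Y(0^+)=0$.

Part (iii) follows from Jensen's inequality and the standard bound [9, Theorem 2.1.5]
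$$f(\theta)-f(\theta')-\langle\nabla f(\theta'),\theta-\theta'\rangle\ge\tfrac1{2L}\|\nabla f(\theta)-\nabla f(\theta')\|^2.\tag{2.2}$$
For (iv), let $\theta_\star$ be a minimizer. Averaging $f(\theta(u))+\langle g(u),\theta_\star-\theta(u)\rangle\le f_\star$ over $u$ gives $f(\theta)-f_\star\le\Gamma+\langle m,\theta-\theta_\star\rangle$. Finally $\sum_i|m_i|\le\sqrt{KS}$. ∎

## 3. Convergence analysis

### 3.1. Rate of convergence

**Theorem 3.1 (Upper bound).** *Under Assumptions 1, 2 and 3, for every $\varepsilon\ge0$ and $t>0$,*
$$f(\theta(t))-f_\star\le C\left[\frac{a^2}{b^2}\,\Delta\,\exp\Big(-\frac{ct}{D+1/b}\Big)+\frac b{a^2}\,\frac{dLD^4}{t^3}+\frac{d\sqrt\varepsilon\,D^2}t\right],$$
*where $C,c>0$ depend only on $\kappa$. They are absolute constants when $b\le3a$.*

The proof is in Appendix A.

### 3.2. Optimality of the rate

Let $\mathcal R(T)$ be the supremum of $f(\theta(T))-f_\star$ over all losses on $\mathbb R^d$ and all initial points that satisfy Assumptions 1 and 3 with given $L$ and $D$.

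**Theorem 3.2 (Exact worst-case rate).** *Let $d\ge4$ and $b<4a$. There is $T_0=T_0(a,b,D)$ such that, for all $T\ge T_0$ and $0\le\sqrt\varepsilon\le LT$,*
$$c\,d\left(\frac b{a^2}\frac{LD^4}{T^3}+\frac{\sqrt\varepsilon D^2}T\right)\le\mathcal R(T)\le C\,d\left(\frac b{a^2}\frac{LD^4}{T^3}+\frac{\sqrt\varepsilon D^2}T\right).$$
*Here $C$ depends only on $\kappa$, and $c>0$ only on $b/a$. For $\varepsilon=0$, the constant $c$ is absolute.*

The loss realizing this lower bound depends on $T$. One might still hope for a faster rate on each fixed loss. The next result shows that one gains only a little-$o$.

**Theorem 3.3 (A fixed loss).** *Let $\varepsilon=0$ and $b<4a$.*

*(I) Every coercive loss satisfying Assumption 1 has $f(\theta(t))-f_\star=o(t^{-3})$.*

*(II) Let $\delta(t)>0$ tend to zero as $t\to\infty$. There are a coercive loss on $\mathbb R^4$ satisfying Assumption 1 and an initial point such that*
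$$\limsup_{t\to\infty}\frac{f(\theta(t))-f_\star}{\delta(t)\,t^{-3}}=\infty .$$

The lower bounds are proved in Appendices B and C. Informally, the mechanism is the following. Four coordinates form two pairs, each joined by a spring. Both pairs slide down a slope of size $\gamma$, and two walls keep them from moving far apart. The lighter pair runs ahead and hits a wall. The impact makes its spring vibrate, the vibration raises its second moment, and it becomes the heavier pair. The other pair overtakes it, and the roles are exchanged.

At speed $w$ and mass $M$ we have $\gamma\approx Mw$. An impact releases an energy of order $Mw^2$, which produces a second moment $M^2\approx Mw^2$. Thus $M\approx w^2$ and $\gamma\approx w^3$. A valley of unit length and depth $T^{-3}$ therefore takes a time of order $T$ to cross.

## 4. Convergence results: flat losses and other algorithms

### 4.1. Adam on flat losses

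**Corollary 4.1.** *Let $\varepsilon=0$ and $b<4a$. Let $f$ be convex, coercive and $C^2$. Suppose that $f-f_\star\ge c_0\operatorname{dist}(\cdot,\operatorname{argmin}f)^k$ on $\{f\le f(\theta_0)\}$, with $c_0>0$ and $k\ge2$. Then $f(\theta(t))-f_\star$ decays exponentially if $k\le4$, and is $O(t^{-3k/(k-4)})$ if $k>4$.*

The proof is in Appendix A. The corollary gives global exponential convergence for the flat loss $(x+y)^4+(x/2-y/2)^4$, studied numerically in [4, §6.3]. The gradient flow has rate $t^{-2}$ on this loss.

### 4.2. RMSProp

**Proposition 4.2.** *Let $\dot\theta=-g/\sqrt v$ and $\dot v=b(g^2-v)$, with $v(0)>0$. Under Assumptions 1 and 3,*
$$f(\theta(t))-f_\star\le\Big(\Delta+\frac1b\sum_i\sqrt{v_i(0)}\Big)\exp\Big(-\frac t{D+2/b}\Big).$$

*Proof.* Let $K=\sum g_i^2/\sqrt{v_i}$, $S=\sum\sqrt{v_i}$ and $V=f-f_\star+S/b$. Then $\dot V=-(K+S)/2$. By convexity, $V\le D\sqrt{KS}+S/b\le(D+2/b)(K+S)/2$. ∎

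The rate in [4, Corollary 4.6] is $O(1/t)$.

### 4.3. AdaFom

**Proposition 4.3.** *Replace $p(t)$ by $1/t$ in (2.1). Under Assumptions 1 and 3, $f(\theta(t))-f_\star=O(t^{-3/2}+\sqrt\varepsilon/t)$.*

*Proof.* Since $1/t\le h$, the proof of Lemma 2.1 applies with $\chi\le3/4$. So $V=8E+Y$ satisfies $\dot V\le-Q$, where $Q=K+a\Gamma$. The masses are bounded, so $\|g\|^2\le2\|m\|^2+4L\Gamma\le CQ$ is integrable.

Hence $S\le\bar S:=C(\sqrt\varepsilon+t^{-1/2})$ on $[t/2,t]$. By Lemma 2.1(iv), $Q\ge c\min(V,V^2/\bar S)$ there. One of the two terms realizes the minimum on half of this interval, and integration gives $V(t)=O(\bar S/t)$. ∎

The rate in [4, Corollary 4.2], for $\varepsilon>0$, is $O(\ln t/t)$.

## 5. Considerations on the hyper-parameters

**The averaging parameters.** With $t=ks$, $a\approx(1-\beta_1)/s$ and $b\approx(1-\beta_2)/s$, the cubic term is
$$\frac{1-\beta_2}{(1-\beta_1)^2}\,\frac{dLD^4}{s^2k^3}.$$
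Taking $\beta_2$ close to one lowers the worst-case error at large times, and taking $\beta_1$ close to one raises it. A small $b$ also lengthens the initial transient in our bound.

**The regularizer.** The $1/t$ term dominates once $t^2$ exceeds $bLD^2/(a^2\sqrt\varepsilon)$. From then on, the worst-case rate is that of a gradient flow with constant preconditioner $1/\sqrt\varepsilon$.

**The learning rate.** Our theorems concern the limit $s\to0$. As with other fast flows [14], a rate better than $1/t^2$ is not a bound on the number of gradient evaluations. At a fixed learning rate the algorithm eventually departs from the equation and may enter a cycle [4, §6.1].

## 6. Conclusion and final discussion

The worst-case rate of the Adam equation on smooth convex losses is $t^{-3}+\sqrt\varepsilon/t$. In continuous time, adaptivity improves on the $1/t$ rate of the heavy ball, while momentum reduces the exponential rate of RMSProp to a cubic one.

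We have not determined the exact rate in dimensions one to three, or at $b=4a$. Our examples have Lipschitz gradient but are not $C^2$, and we have not optimized the very small constant in the lower bound. It would be interesting to know whether a Lipschitz Hessian improves the exponent.

## Appendix A. Proofs of the upper bounds

### A.1. Proof of Theorem 3.1

Here $C$ and $c$ depend only on $\kappa$. Let $t_0=1/b$. For $t\ge t_0$ define $N=\sum_iN_i$ and
$$N_i(t)=b\int_{t_0}^te^{-b(t-u)/2}\frac{m_i^2}{M_i}\,du,\qquad U(t)=\Delta e^{-b(t-t_0)}+b\int_{t_0}^te^{-b(t-u)}\Gamma\,du .$$

*Step 1: the masses.* For $t\ge t_0$ we have $b\le p\le2b$, so
$$\dot v_i\le4b\big(m_i^2+(g_i-m_i)^2\big)-bv_i .$$
From $\dot M_i/M_i\ge-p/2$ we get $M_i(u)\le\sqrt2\,e^{b(t-u)/2}M_i(t)$ for $t_0\le u\le t$. Therefore
$$M_i^2\le\varepsilon+U_i+6M_iN_i,\qquad U_i:=e^{-b(t-t_0)}v_i(t_0)+4b\int_{t_0}^te^{-b(t-u)}(g_i-m_i)^2du .$$
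It follows that $M_i\le\sqrt\varepsilon+\sqrt{U_i}+6N_i$. By (2.2), $\|g\|^2\le2L\Delta$ at all times. Together with Lemma 2.1(iii), this gives $\sum_iU_i\le8LU$. Hence
$$S\le d\sqrt\varepsilon+\sqrt{8dLU}+6N.\tag{A.1}$$

*Step 2: the Lyapunov functional.* Put
$$V=\frac5\kappa E+\frac{2a}bY+\frac2bN+\frac{a^2}{b^2}U,\qquad Q=K+N+\frac{a^2}b(\Gamma+U).$$
We have $\dot N=bK-bN/2$ and $\dot U=b\Gamma-bU$, so Lemma 2.1(i) and (ii) give $\dot V\le-Q$. Since $Y(t)\le\int_0^tK\le\Delta/\kappa$ and $b<4a$, we have $V(t_0)\le C(a/b)^2\Delta$.

Using $b<4a$ again, we get $V\le C(f-f_\star+Q/b)$ and $\Gamma\le16Q/b$. Let $D(t)=\operatorname{dist}(\theta(t),\operatorname{argmin}f)$. Lemma 2.1(iv) and (A.1) yield
$$V\le C\left[\Big(D(t)+\frac1b\Big)Q+D(t)\Big(\frac{dLb}{a^2}\Big)^{1/4}Q^{3/4}+D(t)\big(d\sqrt\varepsilon\big)^{1/2}Q^{1/2}\right].\tag{A.2}$$

*Step 3: integration.* We may assume $V(t)>0$. At each time in $[t_0,t]$, one of the three terms in (A.2) is the largest. Accordingly, one of the following holds:
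$$\frac d{dt}\log\frac1V\ge\frac c{D+1/b},\qquad \frac d{dt}V^{-1/3}\ge c\Big(\frac{a^2}{dLbD^4}\Big)^{1/3},\qquad\frac d{dt}\frac1V\ge\frac c{d\sqrt\varepsilon D^2}.$$
The third case does not occur if $\varepsilon=0$. The three derivatives are always non-negative, and one inequality holds on at least a third of $[t_0,t]$. Integrating it proves the theorem for $t\ge2t_0$. For $t\le2t_0$, the bound $f-f_\star\le\Delta$ suffices. ∎

### A.2. Proofs of Theorem 3.3(I) and Corollary 4.1

For a coercive loss, Theorem 3.1 shows that $D(t)\to0$. Repeating Step 3 on $[t/2,t]$, with $\sup_{u\ge t/2}D(u)$ in place of $D$, gives $V=o(t^{-3})$.

For the corollary, note that smoothness was used only through (2.2), at points of the initial sublevel set. For a coercive convex $C^2$ loss, (2.2) holds there when $L$ bounds the Hessian on a large enough ball. The growth condition gives $D(t)\le CV^{1/k}$, so (A.2) implies
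$$\dot V\le-c\min\big(V,\,V^{1+(k-4)/(3k)}\big).$$
Since $V$ is bounded, both rates follow. ∎

## Appendix B. Averaging for a pair of coordinates

The substitution $t\to at$, $\theta\to a\theta$ reduces (2.1) to the case $a=1$. Multiplying $f$ and $\sqrt\varepsilon$ by the same constant does not change $\theta(t)$. Theorems 3.2 and 3.3 are invariant under both operations. From now on, $a=1$ and $0<b<4$. Put
$$\alpha=1-\frac b8,\qquad\beta=\frac{9b}8,\qquad\lambda=\min(\alpha,\beta),\qquad\mu=\frac{4\lambda}9\le\min\Big(\frac25,\frac b2\Big).$$

### B.1. The equations of a pair

A *pair* consists of two coordinates $\theta_1=x+y$ and $\theta_2=x-y$ coupled by the spring $y^2$. Thus $g_1=y-e_1$ and $g_2=-y-e_2$, where $e=(e_1,e_2)$ is the force due to the rest of the loss. Define
$$\sigma=\frac{M_2}{M_1+M_2},\qquad M=\frac{2M_1M_2}{M_1+M_2},\qquad r=\Big|\log\frac{M_1}{M_2}\Big|,$$
$$P=-\frac{m_1+m_2}2,\qquad n=(1-\sigma)m_2-\sigma m_1,\qquad X=x+(1-2\sigma)y .$$
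Direct computation from (2.1) gives
$$\dot P=h\Big(\frac{e_1+e_2}2-P\Big),\quad\dot x=\frac{2P}{M_1+M_2}+(2\sigma-1)\dot y,\quad\dot X=\frac{2P}{M_1+M_2}-2\dot\sigma y,\tag{B.1}$$
$$\dot y=\frac nM,\qquad\dot n=-h(y+n)+\phi,\qquad\phi=h\big(\sigma e_1-(1-\sigma)e_2\big)+2\dot\sigma P.\tag{B.2}$$
When $M$ is small, $(y,n)$ is a fast oscillator. Its slow variables are
$$H=\frac12\Big(y^2+\frac{n^2}{hM}\Big),\qquad I=HM^{1/4},\qquad Z=M^{9/4},\qquad j=\frac IZ=\frac H{M^2}.$$

### B.2. The averaged system

Given a time $t_1$, the *reference solution* solves
$$\dot I^0=-\alpha I^0,\qquad\dot Z^0=\beta(I^0-Z^0)$$
with the true values at $t_1$. We put $M^0=(Z^0)^{4/9}$. Explicitly,
$$Z^0(t_1+u)=e^{-\beta u}Z(t_1)+\beta\Phi(u)I(t_1),\qquad\Phi(u)=e^{-\lambda u}\Theta(u),\tag{B.3}$$
where $\Theta(u)=\int_0^ue^{-|\alpha-\beta|u'}du'$. The function $\Theta$ is increasing and concave, with $\frac15\min(u,1)\le\Theta(u)\le u$. Also $\Phi\le2$.

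The ratio $j^0=I^0/Z^0$ solves $\dot j^0=j^0(\beta-\alpha-\beta j^0)$, so $j^0\le\max(1,j(t_1))$. If $j(t_1)>0$, then as $t\to\infty$,
$$j^0\to\Big(1-\frac\alpha\beta\Big)_+,\qquad\frac d{dt}\log M^0\to-\mu,\qquad\frac{Z^0(t)}{\Phi(t-t_1)}\to\beta I(t_1)+(\alpha-\beta)_+Z(t_1).\tag{B.4}$$

**Lemma B.1.** *Fix $\Lambda\ge1$. There are $C,\nu_0>0$, depending only on $b$ and $\Lambda$, with the following property. Let $0<\nu'\le\nu\le\nu_0$ and $1/\nu\le t_1\le t_3\le t_2$, and put*
$$W(t)=e^{-\mu(t-t_1)/8}+e^{-\mu(t_2-t)/8}.$$
*Suppose that $M(t_1)\le\nu^2$ and $j(t_1)\le\Lambda$, and that either $t_2-t_1\le\Lambda$ or $\nu'\le\nu j(t_1)$. Suppose that on $[t_1,t_3]$,*
$$\varepsilon\le\nu(M^0)^2W,\qquad|P|+\|e\|\le\Lambda(M^0)^{3/2}W,\qquad|e_1-e_2|\le\nu'(M^0)^{3/2}W,$$
$$r(t_1)+\sup\frac{\|e\|}{M^0}+\int_{t_1}^{t_3}\frac{\|e\|}{M^0}\le\nu'.$$
*Then $|I-I^0|+|Z-Z^0|\le C\nu Z^0$ and $r+|\dot\sigma|\le C\nu$ on $[t_1,t_3]$.*

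*Proof.* Constants depend on $b$ and $\Lambda$. We work on the maximal interval on which $|I-I^0|+|Z-Z^0|\le Z^0/2$ and $r\le1$. The conclusion improves these bounds, so this interval is all of $[t_1,t_3]$. On it, $M$, $M_1$, $M_2$ and $M^0$ are comparable, and $j$ is bounded.

*Step 1: the two masses stay close.* We have
$$\frac d{dt}\log\frac{M_1}{M_2}=\frac p2(y^2+\varepsilon)\big(M_1^{-2}-M_2^{-2}\big)+O(\|e\|/M).$$
The first term has sign opposite to $\log(M_1/M_2)$, and modulus comparable to $r(y^2+\varepsilon)/M^2$. Hence
$$\sup r+\int\frac{ry^2}{M^2}\le C\nu',\qquad|\dot\sigma|\le C\nu',\qquad|\phi|\le C\nu'M^{3/2}W.$$
Define
$$\mathcal E=M^{1/2}+(h-1)+(p-b)+\frac{\|e\|}M+\frac{\varepsilon+ry^2}{M^2}.$$
Then $\sup\mathcal E+\int\mathcal E\le C\nu$.

*Step 2: removing the oscillation.* Write $y=\sqrt{2H}\cos\vartheta$ and $n=-\sqrt{2hMH}\sin\vartheta$, and let $\omega=\sqrt{h/M}$. We use (B.2), the identity $h'/h=1-h$, and $\dot M/M=\sigma\dot M_1/M_1+(1-\sigma)\dot M_2/M_2$. They give
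$$\frac{\dot M}M=\frac b2(2j\cos^2\vartheta-1)+O(\mathcal E),\qquad\dot\vartheta=\omega+O\Big(1+\frac{|\phi|}{\sqrt{MH}}\Big),$$
$$\dot H=-H\sin^2\vartheta\,\Big(2h+\frac{h'}h+\frac{\dot M}M\Big)+\frac{n\phi}{hM}.$$
Therefore
$$\dot I=I\Big[-\sin^2\vartheta\,\big(2-\tfrac b2+bj\cos^2\vartheta\big)+\tfrac b8(2j\cos^2\vartheta-1)\Big]+O(\mathcal EI+\nu'WZ),$$
$$\dot Z=\beta(I-Z)+\beta I\cos2\vartheta+O(\mathcal EZ).$$
The mean of the bracket over $\vartheta$ is $-1+\frac b4-\frac{bj}8+\frac{bj}8-\frac b8=-\alpha$. Write the bracket as $-\alpha+\partial_\vartheta G(j,\vartheta)$, where $G$ is affine in $j$ and a trigonometric polynomial in $\vartheta$. Put
$$\tilde I=I\Big(1-\frac G\omega\Big),\qquad\tilde Z=Z-\frac{\beta I\sin2\vartheta}{2\omega}.$$
These are $C^1$ functions of $(y,n)$, also where $H=0$. Since $\dot j$ and $\dot\omega/\omega$ are bounded and $1/\omega\le\mathcal E$, we obtain
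$$\dot{\tilde I}=-(\alpha+O(\mathcal E))\tilde I+O(\nu'WZ^0),\qquad\dot{\tilde Z}=\beta\tilde I-(\beta+O(\mathcal E))\tilde Z.$$

*Step 3: comparison.* This system is triangular. The entries of its propagator are non-negative, and the terms $O(\mathcal E)$ change each of them by a factor $1+O(\nu)$. It remains to estimate the effect of the forcing term.

Let $\Psi(u)=e^{-\lambda u}(1+\Theta(u))$. The propagator over a time $u$ is $O(\Psi(u))$, and $Z^0(t_1+u)\le CZ(t_1)\Psi(u)$. Moreover $\Psi(u)\Psi(u')\le(1+\min(u,u'))\Psi(u+u')$. By Duhamel's formula, the forcing contributes at most
$$C\nu'Z(t_1)\Psi(t-t_1)\int_{t_1}^t\big(1+\min(u-t_1,t-u)\big)W(u)\,du\le C\nu'Z(t_1)\Psi(t-t_1).$$
By (B.3), $Z^0(t)\ge c\min(1,j(t_1))Z(t_1)\Psi(t-t_1)$. The factor $\min(1,j(t_1))$ can be dropped if $t_2-t_1\le\Lambda$. In both cases the contribution is $O(\nu Z^0)$. ∎

## Appendix C. Proofs of the lower bounds

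We choose a large absolute constant $R$, then small $\eta_1=\eta_1(b)$ and $\eta_2=\eta_2(b)$ in that order, and finally a small $w$. The constants $C,c$ and those in $O(\cdot)$ and $\asymp$ are absolute and independent of $R$. A subscript $b$ allows dependence on $b$ and $R$. The symbol $o_R(1)$ tends to zero as $R\to\infty$, uniformly in $b$. The symbol $o(1)$ tends to zero with $w$, everything else being fixed.

### C.1. The valley

In $\mathbb R^4$ consider the pairs $A=(\theta_1,\theta_2)$ and $B=(\theta_3,\theta_4)$. Put $\bar x=(x_A+x_B)/2$, $z=x_A-x_B$, $\gamma=bw^3$ and $\ell=Rw/\mu$. For a centre $z_0\in\mathbb R$, define
$$\zeta_A=z-z_0+\frac{y_A}R+\frac{y_B}{8R}-\ell,\qquad\zeta_B=z_0-z+\frac{y_B}R+\frac{y_A}{8R}-\ell .$$
Let $\psi(\zeta)=\int_0^\zeta8\min(u_+,Rw^2)\,du$. Our losses are built from the convex functions
$$f_{\rm spr}=y_A^2+y_B^2,\qquad f_{\rm wall}=\psi(\zeta_A)+\psi(\zeta_B),\qquad f_{\rm ramp}^\xi=\int_0^{\xi-\bar x}4\min(u_+,\gamma)\,du .$$
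Their gradients are Lipschitz with constants $1$, $18$ and $1$. For $\bar x\le\xi-\gamma$, the ramp equals $-4\gamma\bar x$ up to a constant, and it exerts the force $\gamma$ on each coordinate.

For each pair we use the scaled variables
$$\hat M=\frac M{bw^2},\quad\hat P=\frac P\gamma,\quad\hat n=\frac n\gamma,\quad\hat H=\frac H{bw^4},\quad\hat I=\hat H\hat M^{1/4},\quad\hat Z=\hat M^{9/4}.$$
Thus $\hat H=bj\hat M^2$, and (B.3) becomes $\hat Z^0=e^{-\beta u}\hat Z+\frac98\Phi(u)\hat I$.

An *impact of $A$* is a time $t_*\ge1/\eta_1$ at which
$$\zeta_A=0,\qquad\tfrac14\le R\hat M_A\le2,\qquad8\le M_B/M_A\le32,$$
and at which each pair satisfies
$$|\hat P-1|\le\tfrac1{100},\qquad\hat H\le6\hat M^2,\qquad|v_1-v_2|\le\eta_1w^4 .$$
An impact of $B$ is defined by exchanging the letters.

### C.2. One cycle

**Lemma C.1.** *Let $f=f_{\rm spr}+f_{\rm wall}-4\gamma\bar x$ and $\varepsilon\le\eta_1w^4$, with $w$ small in terms of $b$. An impact of one pair at $t_*$ is followed by an impact of the other at a time $t_{**}\ge t_*+1/\mu$. Moreover,*
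$$\ell\le\bar x(t_{**})-\bar x(t_*)\le2\ell,\qquad|v_1-v_2|(t_{**})\le e^{-2}|v_1-v_2|(t_*)+C_bw^5\ \text{ for each pair}.$$
*On $[t_*,t_{**}]$ we have $\bar x(t_*)-\ell/50\le\bar x\le\bar x(t_{**})+\ell/50$, $|z-z_0|\le2\ell$ and $y_A,y_B=O_b(w^2)$.*

*Proof.* By symmetry, consider an impact of $A$. Let $M_*=M_A(t_*)$ and $\rho=M_B(t_*)/M_*$.

*Step 1: the collision.* Use the time $\tau=(t-t_*)/\sqrt{M_*}\in[0,2]$ and the variables
$$\hat\zeta=\frac{\sqrt{M_*}}\gamma\zeta_A,\qquad u_A=\hat n_A+i\frac{\sqrt{M_*}}\gamma y_A,\qquad u_B=\hat n_B+i\frac{\sqrt{\rho M_*}}\gamma y_B .$$
Suppose that these variables and $\hat P_A,\hat P_B$ stay bounded, with $\hat\zeta\le1$. Then $\zeta_B<0$. The cap in $\psi'$ is not reached, since it lies at $\hat\zeta\ge\sqrt R/4$. Also $g=O_b(w^2)$, so $\dot\sigma=O_b(1)$ and each $v_i$ changes by $O_b(w^5)$. In particular $\sigma=\frac12+O_b(\eta_1)$.

Put $F=4\hat\zeta_+$. Up to errors $O_b(\eta_1)$, we have $|u|^2=2\hat H\hat M$ for each pair, and (B.1) and (B.2) become
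$$\hat\zeta'=\hat P_A-\frac{\hat P_B}\rho+\frac{\hat n_A}R+\frac{\hat n_B}{8R\rho},\qquad\hat P_A'=-F,\qquad\hat P_B'=F,$$
$$u_A'=iu_A-\frac FR,\qquad u_B'=\frac{iu_B}{\sqrt\rho}-\frac F{8R}.$$
By Gronwall's lemma it suffices to study this system without the errors.

Initially $u_A,u_B=O(R^{-3/2})$, so they remain $O(1/R)$. Let $q=\hat P_A(t_*)-\hat P_B(t_*)/\rho\in[0.86,0.98]$ and $\Omega=2\sqrt{1+1/\rho}$. Then $\hat\zeta$ is $O(R^{-2})$-close in $C^1$ to $(q/\Omega)\sin\Omega\tau$, continued linearly after $\tau=\pi/\Omega<\pi/2$. This confirms the assumed bounds. It also shows that $F$ is supported in $[0,\pi/2]$ and that
$$J:=\int F\,d\tau=\frac{2q}{1+1/\rho}+O(R^{-2})\in[1.53,1.90].$$
For $0\le\omega\le1$,
$$J\ge\Big|\int Fe^{-i\omega\tau}d\tau\Big|\ge\int F\cos\big(\omega(\tau-\tfrac\pi4)\big)\,d\tau\ge\frac J{\sqrt2}.$$
Consequently, at $\tau=2$ the true solution has $\zeta_A<0$ and
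$$\hat P_A\in[-1,-\tfrac12],\quad\hat P_B\in[2,3],\quad2\hat H_A\hat M_A=\Big(\frac{c_AJ}R\Big)^2,\quad2\hat H_B\hat M_B=\Big(\frac{c_BJ}{8R}\Big)^2,\tag{C.1}$$
with $c_A,c_B\in[0.7,1.05]$.

*Step 2: the reference flight.* Measure $t$ from the end of the collision, and start the reference solutions there. By (C.1), the initial values of both pairs satisfy $\hat I\asymp R^{-5/4}$ and $\hat Z\asymp R^{-9/4}$, and
$$\rho':=(\hat I_A/\hat I_B)^{4/9}=(1+o(1))\,2^{8/3}\rho^{1/3}(c_A/c_B)^{8/9}\in[8.8,29].$$
By (B.3),
$$\hat M^0(t)\ge\big(\tfrac98\hat I\,\Phi(t)\big)^{4/9},\quad\text{with equality up to a factor }1+O(1/R)\text{ for }t\ge\tfrac14.\tag{C.2}$$
In particular $M_A^0/M_B^0=\rho'(1+O(1/R))$ for $t\ge\frac14$. Also $\hat I^0\le5\hat Z^0$ for $t\ge1$.

For each pair, let $\hat P^0=1+(\hat P(0)-1)e^{-t}$. The reference velocities are $q_A=\hat P^0_A/\hat M^0_A$ and $q_B=\hat P^0_B/\hat M^0_B$. We have $|\hat P^0_A|\le1\le\hat P^0_B\le3$. Moreover $\hat P^0_A\le-\frac16$ for $t\le\frac14$, and $|q_A|\le q_B/8$ for $t\ge\frac14$. So $q_B-q_A>0$ at all times. By (C.2),
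$$\int_0^{1/4}(|q_A|+q_B)\le CR^{5/9},\qquad\int_0^t(|q_A|+q_B)\le CR^{5/9}\,\frac{e^{\mu t}}\mu.\tag{C.3}$$

Let $t$ be any time at which the second integral is at least $R/(100\mu)$. Then $\mu t\ge\frac49\log R-C$. We claim that, for each pair,
$$\int_0^tq=\frac{1+o_R(1)}{\mu\hat M^0(t)}.\tag{C.4}$$
Indeed, $1\le\Theta(t)/\Theta(u)\le t/u$ for $u\le t$. By (C.2), the ratio $\hat M^0(t)/\hat M^0(u)$ is at most $(1+C/R)e^{-\mu(t-u)}(t/u)^{4/9}$. For $u\ge\frac14$ it is at least $(1-C/R)e^{-\mu(t-u)}$. In $\mu\hat M^0(t)\int_0^tq$, the range $u\le t/2$ therefore contributes $O(\mu te^{-\mu t/2})$. The range $u\ge t/2$ contributes $1+o_R(1)$, because $\hat P^0=1+O(e^{-t/2})$ there. This proves (C.4).

Define $t'$ by $\int_0^{t'}(q_B-q_A)=2R/\mu$. Then $2/\mu\le t'\le C_b$, and (C.4) gives
$$R\hat M^0_B(t')=\frac{1-1/\rho'}2+o_R(1),\qquad\frac12\int_0^{t'}(q_A+q_B)=\frac R\mu\Big(\frac{\rho'+1}{\rho'-1}+o_R(1)\Big).\tag{C.5}$$

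*Step 3: the true flight.* As long as $\zeta_A,\zeta_B<0$, each pair has $e_1=e_2=\gamma$. Up to time $t'+1$, Lemma B.1 applies with $\Lambda=C_b$ and $\nu=\nu'=C_b\eta_1$. So $\hat M$, $\hat I$, $\hat P$ and $\dot x/w$ are within $O_b(\eta_1)$ of their reference values.

Since $\hat I^0,\hat Z^0=O(R^{-5/4})$, we have $\hat M\le1$ and $|\hat n|\le1$. By Step 2,
$$\frac{\dot\zeta_A}w=\frac{\hat P_A+\hat n_A/R}{\hat M_A}-\frac{\hat P_B-\hat n_B/(8R)}{\hat M_B}+O_b(\eta_1)<0 .$$
Thus the first wall is not touched again. On the other hand,
$$\frac{\zeta_B}w=\int_0^t(q_B-q_A)-\frac{2R}\mu+O_b(\eta_1),$$
so $\zeta_B$ first vanishes at a time $t'+O_b(\eta_1)$. This is $t_{**}$.

During the flight, $|g_1^2-g_2^2|=4\gamma|y|=O_b(w^5)$. Since $b/\mu\ge2$, the bound on $|v_1-v_2|$ follows. The other conditions for an impact of $B$ follow from Step 2. The bounds on $\bar x$ follow from (C.3), (C.5) and the positivity of $q_A+q_B$ for $t\ge\frac14$. ∎

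### C.3. Entering and leaving the cycle

Let $f_0$ have a Lipschitz gradient, and let $\varepsilon=0$. We say that a trajectory of $f_0$ is *coasting* at time $t_1>1/\eta_2$ if the following hold at $t_1$.

- **(a)** Each pair has $M<\eta_2^2$, $\ 0<j<600/b$, $\ r<\eta_2\min(1,j)$ and $|P|<\eta_2I^{2/3}$.
- **(b)** For the reference solutions started at $t_1$, the limit $\rho_\infty$ of $M_B^0/M_A^0$ lies in $(8.5,30)$, possibly after exchanging $A$ and $B$.
- **(c)** We have $f_0=f_{\rm spr}$ on $\mathcal B+\mathbb R_{\ge0}(1,1,1,1)$, where $\mathcal B$ is the ball of centre $\theta(t_1)$ and radius $\varrho=\max(M_A,M_B)^{1/2}$.

**Lemma C.2.** *For $f_0=f_{\rm spr}$, there are arbitrarily small $\theta_0$ with $x_A=x_B=0$ whose trajectory is coasting at $t_1=2/\eta_2$.*

*Proof.* The pairs evolve independently. Consider one of them, with $x(0)=0$ and $0<y(0)=y_0\le1/36$. By symmetry, $x$, $P$, $r$ and $\phi$ vanish identically. The energy $E$ of the pair equals $2H$. So $H$ is non-increasing, $|y|\le y_0$ and $M\le y_0$. Also $H>0$, since (B.2) is linear and homogeneous in $(y,n)$.

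To bound $j$, we use the identity
$$\frac d{dt}\frac{yn}h=\frac{n^2}{hM}-y^2-\frac{yn}h .$$
Multiply it by $u^2$, where $u=t-t_1+1$, and integrate over $[t_1-1,t_1]$. Using $2u|yn|/h\le\frac12u^2\frac{n^2}{hM}+2My^2$ and $|yn|/h\le\sqrt MH$, we get
$$\int u^2\frac{n^2}{hM}\le(2+4y_0)\int y^2+2\sqrt{y_0}\,H(t_1).$$
Since $\frac23H(t_1)\le\int2u^2H$, it follows that $H(t_1)\le10\int y^2$. But $v(t_1)\ge be^{-b}\int y^2$, so $j(t_1)\le10e^b/b<600/b$.

Thus (a) holds for small $y_0$, and (c) is trivial. The last limit in (B.4) is a positive continuous function of $y_0$ that tends to zero with $y_0$. By the intermediate value theorem, we can choose $y_A(0)<y_B(0)$ so that $\rho_\infty=16$. ∎

**Lemma C.3.** *Suppose that the trajectory of $f_0$ from $\theta_0$ is coasting at $t_1$, and let $z_1$ be its value of $z$ at $t_1$. For all small $w$ and all $\varepsilon\le\eta_2^2w^4$, there is a centre $z_0$ with $|z_0-z_1|\le\varrho/4$ and the following property. The trajectory of $f_0+f_{\rm wall}-4\gamma\bar x$ from $\theta_0$ has an impact at some $t_*>t_1$, and on $[t_1,t_*]$ it stays within $\varrho/2$ of the centre of $\mathcal B$. After $t_*$, it repeats the cycle of Lemma C.1 forever.*

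*Proof.* The added terms change the gradient by $O(Rw^2)$, uniformly in $\theta$ and $z_0$. So the state at $t_1$ converges to the unperturbed one as $w\to0$, and (a) and (b) persist. The reference solutions change by a factor $1+o(1)$, uniformly in time. Say that $A$ is the lighter pair in (b). Choose times $\tau<t_2$, independent of $z_0$, with
$$M_A^0(\tau)=(1+o(1))Rw,\qquad R\hat M_A^0(t_2)=\tfrac14+o(1).$$
We will apply Lemma B.1 to each pair, with $\nu=\eta_2$, $\nu'=\eta_2\min(1,j(t_1))$ and $\Lambda=C_b$.

By (B.4), on $[t_1,t_2]$ we have $M^0\ge c_bw^2e^{\mu(t_2-t)/2}$, and $(M^0)^{1/4}/W$ is bounded independently of $w$. Also $Z^0\ge c_bI^0\ge c_bI(t_1)e^{-(t-t_1)}$. Hence
$$\varepsilon\le\eta_2(M^0)^2W,\qquad\gamma+|P(t_1)|e^{-(t-t_1)}\le C_b(M^0)^{3/2}W.\tag{C.6}$$

*Before time $\tau$.* While $\theta\in\mathcal B$, we have $\|e\|\le CRw^2$ and $|P|\le|P(t_1)|e^{-(t-t_1)}+CRw^2$. On this interval $M^0\ge w$, so
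$$w^2\le w^{1/4}(M^0)^{7/4}=o(1)\,(M^0)^{3/2}W.$$
The supremum and the integral of $\|e\|/M^0$ are $o(1)$. So Lemma B.1 applies, and (B.1) gives
$$\|\theta(t)-\theta(t_1)\|_\infty\le C_b\max_{A,B}\big(|P|I^{-4/9}+M\big)(t_1)+o(1)\le C_b\eta_2\varrho\le\varrho/16 .$$
Thus $\theta$ stays in $\mathcal B$. The continuous map $z_0\mapsto z(\tau)$ sends $[z_1-\varrho/4,z_1+\varrho/4]$ into itself. We take for $z_0$ a fixed point of this map.

*After time $\tau$.* By (B.4) and Lemma B.1, $j(\tau)\le3/2$. Hence $|y_A|+|y_B|\le CRw$ at $\tau$, and $\zeta_A,\zeta_B=-\ell+O(w)<0$ there. Moreover $e^{-\tau}/Z^0(\tau)$ is bounded as $w\to0$, and $Z^0(\tau)=O_b(w^{9/4})$. So $|P(\tau)|\le CRw^2$.

As long as $t\le t_2$, $\theta\in\mathcal B$ and no wall is touched, we have $e_1=e_2=\gamma$. Since $\frac d{dt}\log M^0_A=-\mu+o(1)\ge-\frac12$,
$$|P-\gamma|\le CRw^2e^{-(t-\tau)}\le C(M_A^0)^2/R.\tag{C.7}$$
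By (C.6) and (C.7), Lemma B.1 continues to apply, and $j\le3/2$. We integrate the equation for $X$ in (B.1), using $\int_\tau^tM_A^0\le2\ell$. For small $\eta_2$, we find that $\theta$ moves by $O_b(w)$ and that
$$\frac{\zeta_A}\ell=-1+\frac{1-1/\rho_\infty}{R\hat M_A^0}+O\Big(\frac1R\Big),\qquad\frac{\zeta_B}\ell=-1-\frac{1-1/\rho_\infty}{R\hat M_A^0}+O\Big(\frac1R\Big).$$
So $\zeta_B$ stays negative, and $\zeta_A$ first vanishes at a time $t_*<t_2$ with $R\hat M_A\in[\frac12,2]$.

At $t_*$, (C.7) gives $\hat P=1+o(1)$. Also $\hat H=bj\hat M^2\le6\hat M^2$, $\ M_B/M_A\in[8,32]$, and $|v_1-v_2|\le C_b\eta_2w^4\le\eta_1w^4$. So $t_*$ is an impact. The cycles of Lemma C.1 stay within $O_b(w)$ of $\theta(t_*)+\mathbb R_{\ge0}(1,1,1,1)$, where $f_0=f_{\rm spr}$ by (c). ∎

**Lemma C.4.** *In Lemma C.3, let $\varepsilon=0$. Let $t^\sharp$ be an impact that is preceded by at least $w^{-1/2}$ cycles. From $t^\sharp$ on, replace $-4\gamma\bar x$ by $f^\xi_{\rm ramp}$, with $\xi=\bar x(t^\sharp)+\ell/10$. For small $w$, the trajectory is coasting at some later time, with $\varrho=O_b(w)$, and $\bar x\le\bar x(t^\sharp)+\ell$ from $t^\sharp$ until then.*

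*Proof.* By Lemma C.1, $t^\sharp\to\infty$ and $|v_1-v_2|=O_b(w^5)$ as $w\to0$. The collision is unchanged, and in the flight $e_1=e_2\in[0,\gamma]$. So Lemma B.1 applies on any bounded interval, with errors $o(1)$. We use the notation of Step 2 above.

Define $t_e$ by $\frac12\int_0^{t_e}(q_A+q_B)=R/(10\mu)$. Then (C.4) holds at $t_e$, and both velocities are positive there. So $\bar x$ crosses $[\xi-\gamma,\xi]$ at time $t_e+o(1)$. Afterwards there is no external force, and $\hat P=\hat P^0(t_e)e^{-(t-t_e)}+o(1)$. Both pairs keep advancing, $B$ faster than $A$.

By (C.2), the further distance covered by a pair is at most
$$\frac{(1+o_R(1))\,w}{(1-\mu)\hat M^0(t_e)}+o(1)w.$$
Since $\mu/(1-\mu)\le\frac23$, (C.4) shows that this is less than the distance covered before $t_e$. So $x_B$ advances by at most $2\ell/5$ in total. It follows that $\zeta_A,\zeta_B\le-\ell/20$ and $\bar x\ge\xi+c_bw$ for $t\ge t_e+1$.

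Take $t=t_e+u$, with $u$ large in terms of $b$. Then $\hat P=O(e^{-u})$ and $\hat I^{2/3}\ge c_be^{-2u/3}$, while $\varrho/w=\max_{A,B}(b\hat M)^{1/2}$ is as small as we wish. This gives (c) and the condition on $P$ in (a). The rest of (a) holds for small $w$, since $r=o(1)$, $j\le6/b$, and $j$ is bounded below. Finally, the reference solutions restarted at this time agree with those of the flight up to a factor $1+o(1)$. So (b) follows from $\rho'\in[8.8,29]$. ∎

### C.4. Proof of Theorem 3.2

The upper bound follows from Theorem 3.1, since $\Delta\le dLD^2/2$. For the lower bound we may take $L=25$.

First let $d=4$, $w=D/(128RT)$ and $\varepsilon\le\eta_2^2w^4$. Choose $\theta_0$ by Lemma C.2, so small that $\mathcal B$ and the trajectory of $f_{\rm spr}$ lie in $[-D/64,D/64]^4$. For large $T$, take $z_0$ from Lemma C.3 and put
$$f=f_{\rm spr}+f_{\rm wall}+f^{D/8}_{\rm ramp}+\sum_i\big(|\theta_i|-D/4\big)_+^2 .$$
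This loss is convex, has a $25$-Lipschitz gradient, and has minimum $0$. For large $T$ we have $f(\theta_0)\le D^2/16$. So its initial sublevel set lies in $[-D/2,D/2]^4$, and Assumption 3 holds.

Each cycle lasts at least $1/\mu$ and advances $\bar x$ by at most $2\ell$. On $[0,T]$, the trajectory of Lemma C.3 therefore satisfies
$$|\bar x|\le\frac D{64}+2\ell\mu T+o(1)\le\frac D{16},\qquad\|\theta\|_\infty\le\frac D8 .$$
So it is also the trajectory of $f$ on $[0,T]$, and
$$f(\theta(T))\ge4\gamma\Big(\frac D{16}-\gamma\Big)\ge\frac{\gamma D}8=\frac{bD^4}{8(128R)^3\,T^3}.$$
For $d>4$, add $\lfloor d/4\rfloor$ copies of $f$ in separate variables. In each remaining variable use $\theta_i^2$, started at $D$. Equation (2.1) decouples, so $\mathcal R(T)\ge c\,d\,bD^4/T^3$ with an absolute constant.

Now let $0<\sqrt\varepsilon\le LT$. Take $f=\sqrt\varepsilon\,\|\theta\|^2/(4T)$ and $\theta_0=(D,\dots,D)$. Lemma 2.1(i), applied to each coordinate, gives $|\theta_i|\le D$. Hence $|\dot\theta_i|\le|m_i|/\sqrt\varepsilon\le D/(2T)$, and
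$$\mathcal R(T)\ge\frac{d\sqrt\varepsilon D^2}{16T}.$$
If $\varepsilon\le\eta_2^2w^4$, we use the larger of the two bounds. If $\varepsilon>\eta_2^2w^4$, the second bound alone is at least $c_b\,dD^4/T^3$. ∎

### C.5. Proof of Theorem 3.3(II)

Let $x_k=1-2^{-k}$. We construct losses $f_0=f_{\rm spr}\le f_1\le f_2\le\cdots$ with a common initial point. The induction hypothesis is that the trajectory of $f_k$ is coasting at some time, and that $\bar x+\varrho<x_k+2^{-k-2}$ up to that time. Lemma C.2 provides this for $k=0$.

*The inductive step.* Apply Lemma C.3 to $f_k$ with a small $w=w_{k+1}$. Up to the impact given by that lemma, $\bar x<x_{k+1}-2^{-k-2}$. Let $t^\sharp$ be the first later impact with $\bar x\ge x_{k+1}$. It is preceded by at least $2^{-k-3}/\ell$ cycles. Put
$$\xi=\bar x(t^\sharp)+\ell/10,\qquad f_{k+1}=f_k+f_{\rm wall}+f^\xi_{\rm ramp}.$$
Before $t^\sharp$ we have $\bar x\le\bar x(t^\sharp)+\ell/50<\xi-\gamma$. So the trajectory of $f_{k+1}$ agrees with that of Lemma C.3 up to $t^\sharp$. Lemma C.4 then restores the induction hypothesis.

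Let $T_{k+1}=2^{-k-5}/(Rw)$. By Lemma C.1, $\bar x\le x_{k+1}-2^{-k-3}$ on $[0,T_{k+1}]$. Hence
$$f_{k+1}(\theta(T_{k+1}))\ge2^{-k-1}\gamma=c_k\,T_{k+1}^{-3},$$
where $c_k>0$ does not depend on $w$. We take $w$ so small that $T_{k+1}>k$ and $c_k>(k+1)\delta(T_{k+1})$.

*Passing to the limit.* We have $\sup\|\nabla f_{k+1}-\nabla f_k\|\le CRw_{k+1}^2$. We let the $w_k$ decrease so fast that the gradients converge uniformly. By §2.3, we can also arrange that the trajectory of the limiting gradient field satisfies, for every $k\ge1$,
$$f_k(\theta(T_k))>k\,\delta(T_k)\,T_k^{-3},\qquad\bar x\le2\ \text{ on }[0,T_k].\tag{C.8}$$

Every wall is a function of one of the two linear forms
$$z+\frac{y_A}R+\frac{y_B}{8R},\qquad z-\frac{y_B}R-\frac{y_A}{8R}.$$
At a coasting time, $|y_A|,|y_B|\le\varrho/2$ by (a). So by (c), the earlier walls vanish when their form lies in $[z_1-\varrho,z_1+\varrho]$. This interval contains $[z_0-\ell-Rw^2,\,z_0+\ell+Rw^2]$ for the next stage.

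Two consequences follow. First, the intervals $[z_0-\ell,z_0+\ell]$ of successive stages are nested. So all $f_k$ vanish at a common point with $y_A=y_B=0$ and $\bar x=2$, and $f=\lim f_k$ is finite and convex, with minimum $0$. Second, walls that depend on the same form have second derivatives with disjoint supports. The same is true of the ramps, since $[\xi-\gamma,\xi]\subset[x_k,x_{k+1})$ at stage $k$. So $\nabla f$ is $20$-Lipschitz.

The bound $f(\theta(t))\le f(\theta_0)$ controls $y_A$, $y_B$ and $z$, and it bounds $\bar x$ from below. With (C.8), the trajectory is bounded. Adding $\sum_i(|\theta_i|-C')_+^2$ for a large $C'$ makes $f$ coercive, and changes neither the trajectory nor the minimum value. Since $f\ge f_k$, the theorem follows from (C.8). ∎
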